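# Many Solutions of Random 2-SAT: Joint Overlaps and Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random 2-SAT is the standard example of a random CSP with a simple solution space. At every constraint density $c<1$:

- any two solutions are joined by a sequence of small changes;
- almost every variable takes both values.

Istrate [Ist07] stated, in addition, that pairs of solutions realize every overlap $q\in(0,1]$ throughout this range. We show that this is false, and that no fixed number of solutions repairs it. The overlap of several solutions is the fraction of variables on which they all agree. The following hold at fixed density, with high probability as the number of variables grows.

1. Two solutions realize every overlap in $(0,1]$ if and only if $c\le 1/2$.
2. At density $1-\varepsilon$, for small $\varepsilon$, any $\exp(a\sqrt{\ln(1/\varepsilon)})$ solutions have overlap at least $\varepsilon^3$. Here $a>0$ is an absolute constant.
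3. At the same density, $\exp(O(\sqrt{\ln(1/\varepsilon)\ln\ln(1/\varepsilon)}))$ solutions suffice to give both values to every variable outside the backbone.

Hence $m$ solutions realize every overlap up to density $1-\exp(-(\ln m)^{2-o(1)})$ as $m\to\infty$, and no further.

## 1 Introduction

Much of what is known rigorously about the geometry of random constraint satisfaction problems comes from asking which overlaps occur between solutions. Mézard, Mora and Zecchina [MMZ05] and Daudé et al. [DMMZ08] detected clustering in random $k$-SAT, for large $k$, through a gap in the set of overlaps.

Random 2-SAT is the usual contrasting example. Below the satisfiability threshold $c=1$ its solutions form one cluster if steps may change $O(\log n)$ variables [Ist07]. Even under single flips the number of components is bounded in probability [Pit11]. The replica symmetric formula for the number of solutions is correct [ACH+20]. The *backbone*, the set of variables that have the same value in all solutions, has sublinear size [BBC+01]; its law in the critical window is given in [Rav26].

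It is natural to expect that such a solution space extends across the whole hypercube. Theorem 2(ii) of [Ist07] asserts this: for every $c<1$ and $q\in(0,1]$ there should be two solutions of overlap about $q$. We will see that the assertion fails for $c>1/2$. Since almost every variable can take both values, one may hope to recover it by allowing a few more solutions.

**Definition 1.** The *overlap* of assignments $A_1,\dots,A_m$ to $n$ variables is the fraction of variables on which all of them agree. A formula $\Phi$ is *$(q,m)$-satisfiable* if it has $m$ solutions, not necessarily distinct, whose overlap is within $1/\sqrt n$ of $q$. We write $q_m(\Phi)$ for the least overlap of $m$ solutions.

**Definition 2.** A *cover* of a satisfiable formula $\Phi$ is a set of solutions in which every variable outside the backbone takes both values. We write $\kappa(\Phi)$ for the least size of a cover.

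Our goal is to find how many solutions are needed as $c$ approaches 1. The main result, Theorem 2, shows that this number is unbounded, and grows faster than every power of $\ln\frac1{1-c}$. Theorem 3 gives an upper bound whose logarithm nearly matches. The obstruction cannot be seen in a typical bounded neighbourhood: such a neighbourhood is a tree, and a tree formula has two complementary solutions.

The closest earlier work concerns pairs. Daudé et al. [DMMZ08] note that overlap exactly zero is the not-all-equal problem, which for 2-SAT is a system of parity equations. Our Theorem 1 is a robust version of this remark, in the spirit of results on maximum cuts in supercritical random graphs [CGHS04, GKK18]. Density $1/2$ is also where the distribution of marginals acquires a continuous part [MNZ24], and where ordered binary decision diagrams become large [CLL26]. Algorithms for finding several dissimilar solutions are studied in [Nad11, ABG+25]. We know of no earlier study of $\kappa$, or of $q_m$ with $m\ge3$, for random 2-SAT.

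## 2 Preliminaries

We use the constant probability model. The formula $\Phi(n,c)$ contains each of the $4\binom n2$ clauses independently with probability $p=c/(2n)$. The density $c\in(0,1)$ is fixed, and *w.h.p.* means with probability tending to 1 as $n\to\infty$. Such a formula is satisfiable w.h.p. [CR92, Goe96].

The *implication graph* $G_\Phi$ has the literals as vertices, and arcs $\bar u\to v$ and $\bar v\to u$ for each clause $u\vee v$. We write $u\leadsto v$ if there is a directed path from $u$ to $v$, possibly of length zero. Put
$$\mathrm{Out}(u)=\{v:u\leadsto v\},\qquad \mathrm{In}(u)=\{v:v\leadsto u\}.$$
Thus $\mathrm{In}(\bar u)$ consists of the negations of the literals in $\mathrm{Out}(u)$.

The *constraint graph* is the multigraph on the variables with one edge per clause. Over any subtree of the constraint graph, $G_\Phi$ consists of two disjoint copies of that tree, exchanged by negation.

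Let $\mathcal T_c$ be the random rooted oriented tree in which every vertex has independent Poisson$(c)$ numbers of further out-neighbours and further in-neighbours. We use the following standard facts on local convergence [Hof24, AL07].

**Proposition 1.** *Fix $r$, and give the literals i.i.d. marks from a finite set. W.h.p. the radius-$r$ neighbourhoods of all but $o(n)$ variables are trees. For a property of a literal determined by the marked radius-$r$ neighbourhood of its variable, the fraction of literals with the property converges in probability to its probability at the root $o$ of $\mathcal T_c$. (A vertex of $\mathcal T_c$ carries the marks of a literal and of its negation.) Moreover,*
$$\mathrm E\sum_uF(o,u)=\mathrm E\sum_uF(u,o)$$
*for every nonnegative isomorphism-invariant function $F$ of the marked tree and two of its vertices.*

The next lemma is folklore.

**Lemma 1.** *Let $A$ be a solution of $\Phi$. Let $S$ be a set of literals containing no $u,v$, equal or not, with $u\leadsto\bar v$. If we modify $A$ by making all of $\bigcup_{u\in S}\mathrm{Out}(u)$ true, we obtain a solution.*

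**Proof.** The union contains no complementary pair, because $u\leadsto w$ and $v\leadsto\bar w$ give $u\leadsto\bar v$. If a clause contains the negation of a literal in the union, its other literal is in the union. Every other clause remains satisfied. ∎

Part (ii) of the following lemma uses the connectivity argument of [Ist07, Theorem 2(i)].

**Lemma 2.** *Let $c<1$. W.h.p. (i) the backbone of $\Phi=\Phi(n,c)$ has size $o(n)$, and (ii) $\Phi$ is $(q,m)$-satisfiable for all $m$ and all $q\in[q_m(\Phi),1]$.*

**Proof.** (i) By Lemma 1, a backbone variable has a literal $u$ with $u\leadsto\bar u$. For any $r$, either its radius-$r$ neighbourhood is not a tree, or a directed path of length $r$ starts at $u$. The fraction of such literals is at most $c^r+o(1)$.

(ii) If $u$ is true in some solution, the literals of $\mathrm{Out}(u)$ have distinct variables. So $\mathrm{Out}(u)$ is found by a search that ignores variables already visited. This search is dominated by a subcritical binomial branching process. Hence w.h.p. all these sets have size $O(\log n)$.

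Start with solutions $A_1,\dots,A_m$ of least overlap. While some literal $u$ is true in $A_1$ and false in some $A_i$, make $\mathrm{Out}(u)$ true in $A_i$. The new $A_i$ is a solution closer to $A_1$. The overlap therefore reaches 1 in steps of size $O(\log n/n)$. ∎

## 3 Results

We begin with the correct range of [Ist07, Theorem 2(ii)].

**Theorem 1.** *(i) If $c\le1/2$ and $q\in(0,1]$, then $\Phi(n,c)$ is $(q,2)$-satisfiable w.h.p.*

*(ii) If $1/2<c<1$, there is $q(c)>0$ such that $q_2(\Phi(n,c))\ge q(c)$ w.h.p.*

The construction in [Ist07] selects one literal per variable, and implicitly assumes that no implications join the selected literals to their negations. For $c>1/2$ no such selection exists w.h.p., even after $o(n)$ variables are removed.

From now on, $L=\ln(1/\varepsilon)$.

**Theorem 2.** *There are absolute constants $a,\varepsilon_0>0$ such that the following holds for every fixed $0<\varepsilon<\varepsilon_0$. W.h.p. $\Phi=\Phi(n,1-\varepsilon)$ has a set $S$ of at least $2\varepsilon^3n$ literals, on distinct variables, such that every solution makes at most $\frac12e^{-a\sqrt L}|S|$ of them true. In particular, w.h.p.*
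$$q_m(\Phi)\ge\varepsilon^3\quad\text{for all }m\le e^{a\sqrt L},\qquad\text{and}\qquad\kappa(\Phi)>e^{a\sqrt L}.$$

The first statement also rules out fractional covers: under any probability distribution on solutions, most literals of $S$ are rarely true. The next theorem shows that the exponent $1/2$ of $L$ cannot be increased.

**Theorem 3.** *For every sufficiently small fixed $\varepsilon>0$ and every fixed $c\le1-\varepsilon$, w.h.p.*
$$\kappa(\Phi(n,c))\le e^{50\sqrt{L\ln L}}.$$

For $m\ge2$, let $c_m$ be the supremum of the densities $c<1$ at which, for every $q\in(0,1]$, the formula $\Phi(n,c)$ is $(q,m)$-satisfiable w.h.p.

**Corollary 1.** *We have $\frac12=c_2\le c_3\le\cdots$, and $c_m<1$ for every $m$. For all sufficiently large $m$,*
$$\exp\Big(-\frac{(\ln m)^2}{a^2}\Big)\le1-c_m\le\exp\Big(-\frac{(\ln m)^2}{5000\ln\ln m}\Big).$$
*In particular, the sequence $(c_m)$ takes infinitely many values.*

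**Proof.** By Lemma 2(ii), the property defining $c_m$ holds exactly when $q_m\to0$ in probability. The quantity $q_m$ is nonincreasing in $m$, and nondecreasing when clauses are added. Theorem 1 gives $c_2$. For the two bounds, apply Theorem 2 with $L=(\ln m)^2/a^2$, and Theorem 3 together with Lemma 2(i) with $L=(\ln m)^2/(5000\ln\ln m)$. ∎

A factor of order $\sqrt{\ln L}$ remains between our bounds on $\ln\kappa$. We do not determine $c_m$ for any individual $m\ge3$.

## 4 Proof of Theorem 1

(i) The constraint graph has mean degree at most 1, so w.h.p. all but $o(n)$ variables lie in tree components. Over such a component $G_\Phi$ splits into two trees, and making either one true satisfies the component. This gives two solutions of overlap $o(1)$. Now apply Lemma 2(ii).

(ii) Keep the pairs of variables that carry exactly one clause. They form a binomial random graph of mean degree $2c+o(1)>1$, and the signs of their clauses are independent and uniform. Let this graph have $h$ edges and $k$ components. By standard properties of supercritical random graphs, w.h.p. $h\le2n$, the squared degrees sum to $O(n)$, and $h-n+k\ge bn$ for some $b=b(c)>0$. Condition on such a graph.

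If solutions $A$ and $B$ differ on both variables $x,y$ of a clause, then exactly one of its literals is true in $A$. This is an equation $A(x)+A(y)=\sigma_{xy}\pmod 2$, and the bits $\sigma_{xy}$ are independent and uniform. As $A$ varies, the vector of left-hand sides takes $2^{n-k}$ values. The probability that some $A$ violates at most $\eta n$ equations is therefore at most
$$2^{-bn}\sum_{i\le\eta n}\binom{2n}{i},$$
which is $o(1)$ for a small constant $\eta>0$.

So w.h.p. the variables on which any two solutions agree meet more than $\eta n$ edges. By Cauchy–Schwarz, a set of $qn$ variables meets $O(\sqrt q\,n)$ edges. Hence the overlap is bounded away from zero. ∎

## 5 Proof of Theorem 2

We start with a family of literals of which at most half can be true. We then find a much larger family in which each literal implies two essentially random members of the first. This roughly squares the fraction that can be true.

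To repeat the step, the new literals must themselves be implied by many others. A parameter $P$ measuring this resource is roughly raised to the fourth power in each round. After $k$ rounds the true fraction is $\exp(-\Omega(2^k))$, and we can continue until $4^k$ is of order $L$.

### Branching estimates

A *queue search* of a rooted forest keeps a queue of vertices. Each step removes a vertex, *expands* it by revealing its children, and puts the children in the queue.

**Lemma 3.** *Let $s\ge1$ be an integer. Consider Galton–Watson trees with binomial offspring $\xi$, of success probability at most $1/2$ and mean in $[1-\frac1{20s},1]$.*

*(i) A queue started with $s$ roots stays nonempty for $\lfloor s^2/1000\rfloor$ steps with probability at least $0.99$.*

*(ii) A queue started with one root reaches size at least $s$ with probability at least $1/(7s)$.*

*(iii) With probability at least $1/(10s)$, a tree has a vertex in generation $s$ whose own queue search reaches size at least $s$.*

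**Proof.** The queue size is a random walk with increments $\xi-1$.

(i) The total drift is less than $s/2$ in absolute value, and the total variance is at most $s^2/1000$. Apply Kolmogorov's maximal inequality.

(ii) Let $f(x)=x+x^2/s$. For $1\le x<s$,
$$\mathrm Ef(x+\xi-1)-f(x)\ge-\frac3{20s}+\frac{\mathrm{Var}\,\xi}{s}\ge0.$$
Stop when the size is zero or at least $s$. The overshoot above $s$ is stochastically dominated by $\xi$, and $\mathrm Ef(s+\xi)\le7s$. Since $f(1)\ge1$, optional stopping gives the claim.

(iii) The size $Z$ of generation $s$ satisfies $\mathrm EZ\ge0.95$ and $\mathrm EZ(Z-1)\le s$. Put $\rho=1/(7s)$. By (ii), the probability in question is at least
$$\mathrm E[1-(1-\rho)^Z]\ge0.95\rho-s\rho^2/2\ge1/(10s).\qquad∎$$

### A forest inside the formula

Put
$$s_0=\Big\lfloor\frac1{100\varepsilon}\Big\rfloor,\qquad\beta=\frac1{100s_0}\ge\varepsilon,\qquad n'=\lfloor(1-\beta)n\rfloor.$$
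We explore $G_\Phi$ against the direction of its arcs, in the manner of the trimmed searches of [BBC+01].

To expand a literal $u$, take $n'$ variables not yet used. For each such variable $w$, examine the arcs $w\to u$ and $\bar w\to u$. If at least one is present, make the tail of one present arc a child of $u$, and declare $w$ used. Thus every vertex implies its ancestors.

No literal will be expanded twice, so no clause is examined twice. The offspring numbers are independent with law $\mathrm{Bin}(n',2p-p^2)$. For large $n$ their mean lies in $[1-2\beta,1-\beta]$, so Lemma 3 applies for all $s\le s_0$. If unused variables run out, we continue with fictitious independent ones. We check below that w.h.p. this does not happen.

A *bundle* is a set of literals. It is *live* in a solution if at least one of its literals is true.

**Stage 1.** Repeat the following $R=\lfloor\beta^2n/10\rfloor$ times. Take a literal on an unused variable, declare that variable used, and grow $s_0$ generations from it. Then run queue searches from the vertices of generation $s_0$ in turn, stopping if one of them, say the search from $u$, reaches size $s_0$. In that case form two bundles:

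- $s_0$ literals from the queue, each of which implies $u$;
- the negations of the $s_0$ proper ancestors of $u$, each of which implies $\bar u$.

None of these literals has been expanded. In any solution, at most one of the two bundles is live.

By Lemma 3(iii), w.h.p. we can keep $\lfloor R/(20s_0)\rfloor$ such pairs. The number $N_0$ of bundles kept satisfies
$$N_0s_0^3/n=10^{-6}+o(1),\qquad N_0\ge(1-o(1))\varepsilon^3n.\tag{1}$$

**Stage 2.** List the $N_0s_0$ literals bundle by bundle, and grow the entire tree of each, one after another. Call the resulting ordered forest $\mathcal F$. Its trees are independent Galton–Watson trees.

The number of variables used in both stages is dominated by the total size of $2R$ independent trees, each of mean size at most $1/\beta$. It is less than $\beta n$ w.h.p., so no fictitious variables are needed.

A *cross arc* is a potential arc $u\to v$, where $u$ is a non-root vertex of $\mathcal F$ and $v$ lies in a later tree. Its clause $\bar u\vee v$ has not been examined. Indeed, $\bar u$ was never expanded, and the variable of $u$ was already used when $v$ was expanded. Distinct cross arcs have distinct clauses, since $\bar u\notin\mathcal F$. So, given the exploration, cross arcs are present independently with probability $p$.

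We now have independent trees with independent cross arcs, and we may reveal this random object afresh in any order.

**Definition 3.** At a given moment of this new revealing, an *$(N,s,\delta)$-system* is a list of $N$ disjoint bundles, each of $s$ vertices of $\mathcal F$, such that:

- (a) the subtrees rooted at these vertices are disjoint and unrevealed;
- (b) the bundles are listed in the order of the trees they meet, and the number of bundles meeting one tree is bounded independently of $n$;
- (c) no cross arc has been examined between two trees that both meet bundles;
- (d) in every solution, at most $\delta N$ bundles are live.

The roots of $\mathcal F$ form an $(N_0,s_0,1/2)$-system.

### Squaring the live fraction

**Lemma 4.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Consider an $(N,s,\delta)$-system with $N\ge N_0$, $s\le s_0$, $\delta\le1/2$ and $P:=Ns^3/n\le1$. Put*
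$$D=\lceil40/\delta^2\rceil,\qquad M=\lceil0.47N\rceil,\qquad s'=\Big\lfloor\frac{\gamma Ps}{4D}\Big\rfloor.$$
*If $s'\ge100$, then w.h.p. further revealing produces a $(DM,s',\frac32\delta^2)$-system.*

**Proof.** Call the first $\lfloor0.49N\rfloor$ bundles *early* and the last $\lfloor0.49N\rfloor$ *late*. By (b), all trees meeting early bundles precede all trees meeting late ones. Let $t=\lfloor s^2/1000\rfloor$.

Run a queue search for $t$ steps from each late bundle. By Lemma 3(i), w.h.p. at least $M$ searches last that long. Keep $M$ of them, and let $T$ be the set of their $Mt$ expanded vertices.

Next run a search for $t$ steps from each early bundle, with one change. A child that has a cross arc into $T$ is *tagged*, and is not put in the queue. For now we reveal only whether such an arc exists. Children are tagged independently with probability
$$\theta=1-(1-p)^{Mt}.$$
We have $\theta\le1/(2000s)$, and $\theta=\Theta(P/s)$ with absolute constants. The untagged offspring is binomial with mean at least $1-2\beta-\theta\ge1-\frac1{20s}$. So each search lasts $t$ steps with probability at least $0.99$.

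From each tagged vertex run a separate, ordinary queue search. If it reaches size $s'$, stop it and make $s'$ vertices of its queue into a *new bundle*. By Lemma 3(ii), the number of new bundles produced by $t$ independent steps of an early search is binomial with mean at least
$$t(1-2\beta)\frac{\theta}{7s'}\ge\frac{\gamma Ps}{s'}\ge4D.$$
The first inequality holds for a small absolute $\gamma$, which we now fix. Since $D\ge160$, Chebyshev's inequality shows that this binomial is at least $D$ with probability at least $0.99$.

Thus each early bundle independently yields $D$ new bundles with probability at least $0.98$. W.h.p. we can keep $M$ early bundles, with exactly $D$ new bundles from each. Every new bundle lies in a single early tree, and the cross arcs just examined all end in late trees. When the new bundles are listed in tree order, they satisfy (a)–(c).

For each new bundle, choose uniformly one of the cross arcs from its tagged vertex into $T$. Given all the choices so far, the heads of these arcs are independent and uniform in $T$. Each new bundle now has two *parents*: its early bundle, and an independent uniform choice among the $M$ kept late bundles. If the new bundle is live, its tagged vertex is true, so both parents are live.

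Fix a set $X$ of at most $\delta N$ old bundles. Suppose it contains $x_1$ kept early bundles and $x_2$ kept late ones. The number of new bundles with both parents in $X$ has law $\mathrm{Bin}(Dx_1,x_2/M)$. Its mean is at most
$$\frac{D\delta^2N^2}{4M}\le1.14\,\delta^2DM.$$
By the Chernoff bound, it exceeds $1.5\,\delta^2DM$ with probability at most $\exp(-\delta^2DM/20)\le e^{-0.94N}$. A union bound over the at most $2^N$ sets $X$ proves (d). ∎

We complete the proof of Theorem 2 by iterating Lemma 4. Use the subscript $j$ for the parameters after $j$ rounds. Then
$$\delta_j=\tfrac23\big(\tfrac34\big)^{2^j},\qquad\ln D_j=O(2^j).$$
As long as $s_{j+1}\ge100$, the definitions give
$$\Omega(P_j^4/D_j^2)\le P_{j+1}\le1,\qquad s_{j+1}/s_j=\Omega(P_j/D_j),$$
with absolute constants. Hence $\ln(1/P_{j+1})\le4\ln(1/P_j)+O(2^j)$. By (1), $\ln(1/P_j)=O(4^j)$. It follows that $s_j\ge s_0e^{-C4^j}$ for an absolute constant $C$.

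Let $k$ be the largest integer with $C4^k\le L/2$. For small $\varepsilon$ we have $k\ge1$ and $s_0e^{-L/2}\ge100$. So all $k$ rounds can be performed, and w.h.p. they all succeed. Since $2^k=\Omega(\sqrt L)$, we get $\delta_k\le\frac12e^{-a\sqrt L}$ for an absolute $a>0$. Also $N_k\ge75N_0\ge2\varepsilon^3n$.

Let $S$ contain one literal from each final bundle. By (d), $S$ has the required property. Any $m\le e^{a\sqrt L}$ solutions leave at least half of $S$ false in all of them, so $q_m\ge\varepsilon^3$. The bound on $\kappa$ follows from Lemma 2(i). ∎

## 6 Proof of Theorem 3

Throughout this section $\varepsilon$ is sufficiently small and $c\le1-\varepsilon$. We first show that three solutions can handle any $\varepsilon^{10}n$ variables. We then construct a random solution in which almost every literal is true with probability $\exp(-O(\sqrt{L\ln L}))$.

### Small sets of variables

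**Lemma 5.** *W.h.p., for every set $S$ of at most $\varepsilon^{10}n$ variables outside the backbone, there are three solutions among which every variable of $S$ takes both values.*

**Proof.** *Step 1: sparsity.* We claim that w.h.p. the following holds.

> (∗) For $1\le j\le18\varepsilon^{10}n$, there is no family of at least $9j/8$ nonempty directed walks in $G_\Phi$ that together use no clause twice and have all their ends on a set of $j$ variables.

Put $k=\lceil9j/8\rceil$. Since $\sum_{l\ge1}(2n)^{l-1}p^l\le1/(2\varepsilon n)$, the expected number of such families of $k$ walks is at most
$$\binom nj\frac1{k!}\Big(\frac{2j^2}{\varepsilon n}\Big)^k\le\Big(\frac{en}j\Big)^j\Big(\frac{2ej}{\varepsilon n}\Big)^{9j/8}=\Big(\frac{C'j}{\varepsilon^9n}\Big)^{j/8},$$
where $C'$ is absolute. The sum over $j$ is $o(1)$. Assume (∗) from now on.

*Step 2: a small subformula.* Every clause containing a backbone variable is satisfied by a backbone value. Delete these variables and clauses. The remaining formula $\Phi'$ has no path $u\leadsto\bar u$, so the literals on any directed path have distinct variables.

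Let $\sigma=|S|\ge1$. Start with the formula $\Psi$ that has variable set $S$ and no clauses. An *ear* is a nonempty directed path in $G_{\Phi'}$ that uses no clause of $\Psi$ and meets the variables of $\Psi$ exactly at its two ends. Add ears to $\Psi$ for as long as possible.

Fewer than $2\sigma$ ears are added. Otherwise, take $S$ together with the end variables of the first $2\sigma$ ears. This is a set of $j\le5\sigma$ variables. Cutting those ears at these variables gives $2\sigma+(j-\sigma)\ge6j/5$ paths, contrary to (∗). So the constraint graph of $\Psi$ has cycle rank less than $2\sigma$.

At the end, every directed path of $G_{\Phi'}$ between literals of $\Psi$ lies in $G_\Psi$. By Lemma 1, every solution of $\Psi$ extends to a solution of $\Phi'$, and hence of $\Phi$.

*Step 3: three solutions of $\Psi$.* A *labelling* gives each literal a nonempty proper subset of $\{1,2,3\}$. Opposite literals must get complementary sets, and the label at the tail of an arc must be contained in the label at its head. The literals whose labels contain $i$ then form a solution, so it suffices to label $\Psi$. We use the reduction of long paths familiar from homomorphisms of sparse graphs [GGH01].

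Suppose $\Psi_0$ is a minimal subformula of $\Psi$ with no labelling. It is connected. It has no variable of degree one, since a literal of such a variable could copy the label of its neighbour.

Call a variable of degree two a *turn* if its two occurrences have the same sign. A *thread* is a path in the constraint graph, possibly with equal ends, whose interior variables have degree two.

No thread has three interior turns. To see this, remove the clauses and interior of such a thread, and label what remains. Lift the thread to $G_{\Psi_0}$. Its arcs change direction exactly at the turns, and we choose the lift in which the first turn is a sink. Let its ends have labels $X$ and $X'$. Choose two-element sets $Y\supseteq X$ and $Y'\supseteq X'$, and an element $i\in Y\cap Y'$. Along the lift, start with label $X$. Switch to $Y$ at the first turn, to $\{i\}$ at the second, to $Y'$ at the third, and to $X'$ immediately afterwards. This extends the labelling, a contradiction.

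Suppose that $\Psi_0$ is a cycle.

- If the number of turns is even, $G_{\Psi_0}$ has two components exchanged by negation. Label them $\{1\}$ and $\{2,3\}$.
- A single turn would give a path $u\leadsto\bar u$.
- By the previous paragraph, the only other case is a triangle $(u\vee v)\wedge(v\vee w)\wedge(w\vee u)$. Give $u,v,w$ the three two-element sets.

So $\Psi_0$ is not a cycle. It consists of $b\ge1$ variables of degree at least three, joined by $h\ge3b/2$ threads with $r\le2h$ turns in total. Cutting the threads at the turns gives $k=h+r$ directed walks with ends on $j=b+r$ variables. Now
$$k/9\le h/3\le h-b=k-j<2\sigma.$$
Thus $k\ge9j/8$ and $j<18\sigma$, contrary to (∗). ∎

### Hubs

We will give almost every literal $\ell$ two disjoint lists $U(\ell)$ and $V(\ell)$, so that $U(\ell)$ meets $V(\ell')$ whenever $\ell\leadsto\bar\ell'$. Certifying reachability by intersecting lists is the idea of 2-hop labels [CHKZ03]. The work here is to make $U(\ell)$ very short while keeping $|V(\ell)|$ polynomial in $L$.

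Put
$$H=\lfloor\varepsilon^{-2}\rfloor,\qquad K=L^4,\qquad g(t)=t^2+3.$$
A *scale* is a power of two $s$ with $1\le s\le H$. There are at most $3L$ scales. Independently for each literal and scale $s$, declare the literal *$s$-marked* with probability $\min(1,L^2/s)$.

A *hub* is a pair $(x,s)$ where $x$ is $s$-marked, some directed path of length $s-1$ starts at $x$, and some directed path of length $s-1$ ends at $x$. We often denote the hub by $x$ and its scale by $s_x$. With directed distances, set
$$\mathcal H^+(u)=\{\text{hubs }x:\mathrm{dist}(u,x)<6s_x\},\qquad\mathcal H^-(u)=\{\text{hubs }x:\mathrm{dist}(x,u)<6s_x\}.$$

**Definition 4.** A literal $u$ is *regular* if the radius-$100H$ neighbourhood of its variable is a tree and the following hold. The first three conditions apply to both $\mathrm{Out}(u)$ and $\mathrm{In}(u)$, viewed as trees rooted at $u$.

- (R1) The tree has height less than $H$.
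- (R2) For all $d,r\ge0$, at most $L^2(1+\frac d{r+1})$ vertices at depth $d$ have subtrees of height at least $r$.
- (R3) For each scale $s$, every directed path with $s$ vertices in the tree contains an $s$-marked literal.
- (R4) Both $\mathcal H^+(u)$ and $\mathcal H^-(u)$ have size at most $K^2$.

Summing (R2) over $d$ shows that, for $1\le r+1\le s$,
$$\#\{\text{vertices of depth}<6s\text{ with subtree height}\ge r\}\le\frac{42L^2s^2}{r+1}.\tag{2}$$

Call a probability *negligible* if it is $O(\varepsilon^A)$ for every fixed $A$, uniformly in $c\le1-\varepsilon$.

**Lemma 6.** *The root of $\mathcal T_c$ is regular except with negligible probability.*

**Proof.** Both trees are Poisson$(c)$ Galton–Watson trees. Each violates (R1) with probability at most $c^H$.

Let $\pi_r$ be the probability of height at least $r$. From $\pi_{r+1}\le1-e^{-\pi_r}$ we get $1/\pi_{r+1}\ge1/\pi_r+1/2$. Hence $\pi_r\le2/(r+2)$.

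Let $Z_d$ be the size of generation $d$. Iterating $e^{cw}\le1+w/(1-w)$ gives
$$\mathrm E(1+w)^{Z_d}\le1+\frac w{1-dw}\qquad(w\ge0,\ dw<1).$$
Let $X$ be the count in (R2), and put $y=1+d/(r+1)$ and $w=1/(4y)$. Then
$$\mathrm E(1+w)^X=\mathrm E(1+\pi_rw)^{Z_d}\le2,$$
so $\Pr[X>L^2y]\le2e^{-L^2/8}$. A union bound over $d,r<H$ gives (R2).

Given (R1) and (R2), each tree has at most $\varepsilon^{-5}$ vertices. A path with $s$ vertices has no $s$-mark with probability at most $e^{-L^2}$, which gives (R3). By (2) with $r=s-1$, the number of relevant hubs of one scale is dominated by a binomial of mean at most $42L^4$. The Chernoff bound and a sum over scales give (R4). ∎

### Obstructions

Two hubs are *incomparable* if neither literal implies the other. Let $Z\subseteq\mathcal H^+(\ell)$ consist of at least two pairwise incomparable hubs, in a part of the formula that is a tree. The *trunk* of $Z$ is the set of literals common to all the paths from $\ell$ to $Z$. Write $\mathrm{tr}(Z)\ge1$ for its size, and $s(Z)$ for the least scale in $Z$. Call $Z$ *long* if
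$$\mathrm{tr}(Z)>s(Z)K^{-g(|Z|)}.$$

**Definition 5.** An *obstruction* for a hub $x$ is a pair $(\ell,Z)$ as above such that $x\in Z$, $s_x=s(Z)$, $|Z|\le K$, the set $Z$ is long, and no proper subset of $Z$ is long. Its *joints* are the literals at which the paths from $\ell$ to the other members of $Z$ leave the path from $\ell$ to $x$.

A literal is *fine* if it is regular and, for each hub $x$ located at it, some set $W(x)$ of at most $K^{11}$ literals contains a joint of every obstruction for $x$. We may assume $W(x)\subseteq\mathrm{In}(x)$.

**Lemma 7.** *The root of $\mathcal T_c$ is fine except with negligible probability.*

**Proof.** Let $x$ be the root and fix a scale $s$. Condition on the tree $\mathrm{In}(x)$, and assume that it satisfies (R1) and (R2). For $v\in\mathrm{In}(x)\setminus\{x\}$, the *side tree* at $v$ consists of everything reachable from $v$ without using its arc towards $x$. The side trees are independent Poisson$(c)$ Galton–Watson trees.

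*Encoding an obstruction.* Let $(\ell,Z)$ be an obstruction for $(x,s)$, with $t=|Z|$. Let $v$ be the last literal of its trunk. The paths from $v$ to $Z$ form a tree with leaf set $Z$. Suppress the vertices with one child, and split vertices with more than two children using edges of length zero. We obtain a plane binary tree $\tau$ with edge lengths, in which we take $x$ to be the leftmost leaf.

For an internal node $u$, let $t_u$ be the number of leaves below it and $s_u$ their least scale. Fix $\tau$ and the scales of its leaves. The remaining data obey the following restrictions.

1. The vertex $v$ has depth less than $6s$ in $\mathrm{In}(x)$. As $Z$ is long, its subtree there has height at least $\lceil sK^{-g(t)}\rceil-1$. By (2), there are at most $42L^2sK^{g(t)}$ choices for $v$.
2. The leaves below a non-root internal node $u$ form a set that is not long. The edge above $u$ has length less than the size of that set's trunk. So it has at most $s_uK^{-g(t_u)}$ possible lengths, including zero.
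3. The edge above a leaf $z\ne x$ has at most $6s_z$ possible lengths.

These data determine the joints, and prescribe a forest that must occur in their side trees. Each leaf $z$ of that forest must be $s_z$-marked and have a subtree of height at least $s_z-1$.

The expected number of embeddings of a prescribed rooted tree in a Poisson$(c)$ tree, root to root, is $c^{\#\text{edges}}\le1$. The subtrees at its leaves are independent. So the prescribed forest occurs, with the stated properties of its leaves, with probability at most $\prod_{z\ne x}2L^2/s_z^2$.

The root of $\tau$ has $s_u=s$. Summing over the choices 1–3 therefore gives at most
$$(42L^2)^t\cdot\frac{\prod_us_u}{\prod_{z\ne x}s_z}\cdot K^{\,g(t)-\sum_{u\ne\text{root}}g(t_u)},\tag{3}$$
where $u$ ranges over internal nodes.

*Bounding (3).* Map each internal node to the leftmost leaf of its right subtree. This is a bijection onto the leaves other than $x$, so the middle factor is at most 1.

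Next, every binary tree with $t$ leaves satisfies $\sum_ug(t_u)\ge2t^2+t-3$. This is clear for $t=1$. If the two subtrees of the root have $t_1$ and $t_2$ leaves, induction gives
$$\sum_{u\ne\text{root}}g(t_u)\ge2(t_1^2+t_2^2)+t-6\ge t^2+t-6=g(t)+t-9.$$
Adding $g(t)$ completes the induction. The same display shows that (3) is at most $(42L^2)^tK^{9-t}$.

There are at most $4^t(3L)^t$ choices of $\tau$ and the scales. The sum of the probabilities of all prescribed forests is thus at most
$$K^9\sum_{t\ge2}(504L^3/K)^t\le K^9.$$

*Finding $W(x)$.* Prescribed forests with disjoint sets of joints occur independently. We apply the disjointness argument of Erdős and Tetali [ET90]. For $J=\lceil K^{10}\rceil$, the probability that $J$ forests with pairwise disjoint joint sets occur is at most $K^{9J}/J!$, which is negligible.

Outside this event, take a maximal family of obstructions with pairwise disjoint joint sets. The union of these sets has size at most $K^{11}$, and it meets the joint set of every obstruction. A union bound over scales, with Lemma 6, finishes the proof. ∎

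Call a literal $\ell$ *good* if $u$ and $\bar u$ are fine for every $u\in\mathrm{Out}(\ell)$. By the identity in Proposition 1 and Cauchy–Schwarz, the root of $\mathcal T_c$ fails to be good with probability at most
$$\mathrm E\big[|\mathrm{In}(o)|\,\mathbf 1\{o\text{ or }\bar o\text{ is not fine}\}\big]\le\big(2\varepsilon^{-3}\Pr[o\text{ is not fine}]\big)^{1/2}.$$
Here we used $\mathrm E|\mathrm{In}(o)|^2=(1-c)^{-3}$. The bound is negligible. By (R1), goodness is determined by a neighbourhood of radius $O(H)$. So w.h.p. all but $\varepsilon^{11}n$ literals of $\Phi$ are good.

### The two lists

For a hub $x$ at a fine literal, and for a good literal $\ell$, define
$$Y(x)=\mathcal H^+(x)\cup\mathcal H^-(x)\cup\bigcup_{\substack{v\in W(x)\\ v\text{ regular}}}\mathcal H^+(v),\qquad V(\ell)=\bigcup_{x\in\mathcal H^-(\bar\ell)}Y(x).$$
Then $x\in Y(x)$, $|Y(x)|\le K^{14}$ and $|V(\ell)|\le K^{16}$.

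To define $U(\ell)$, start with $U=\emptyset$ and go through $\mathcal H^+(\ell)$ in order of nonincreasing scale. Add the current hub $x$ to $U$ if $U\cap Y(x)=\emptyset$. The final set $U(\ell)$ meets $Y(x)$ for every $x\in\mathcal H^+(\ell)$.

**Lemma 8.** *Let $\ell$ and $\ell'$ be good literals, and put $t_*=\sqrt{L/(2\ln L)}$.*

*(i) $|U(\ell)|\le t_*$.*

*(ii) $U(\ell)\cap V(\ell)=\emptyset$.*

*(iii) If $\ell\leadsto\bar\ell'$, then $U(\ell)\cap V(\ell')\ne\emptyset$.*

**Proof.** (i) We show by induction that the hubs of $U$ are pairwise incomparable and that $U$ has no long subset. When $|U|\ge2$, this gives $1\le\mathrm{tr}(U)\le HK^{-|U|^2}$, and hence $|U|\le t_*$.

Suppose $x$ is about to be added. Let $z\in U$, so that $s_z\ge s_x$.

- If $x\leadsto z$, then $\mathrm{dist}(x,z)\le\mathrm{dist}(\ell,z)<6s_z$, so $z\in\mathcal H^+(x)$.
- If $z\leadsto x$, then $\mathrm{dist}(z,x)\le\mathrm{dist}(\ell,x)<6s_z$, so $z\in\mathcal H^-(x)$.

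Both contradict $U\cap Y(x)=\emptyset$. Hence $x$ and $z$ are incomparable.

Suppose $U\cup\{x\}$ has a long subset, and take a minimal one, $Z$. It contains $x$ and has size at most $t_*+1\le K$. So $(\ell,Z)$ is an obstruction for $x$, and one of its joints $v$ lies in $W(x)$. The literal $v$ is regular, since it lies in $\mathrm{Out}(\ell)$. It also lies on the path from $\ell$ to some $z\in Z\setminus\{x\}$. Therefore $z\in\mathcal H^+(v)\subseteq Y(x)$, again a contradiction.

(ii) Every hub of $U(\ell)$ is joined to $\ell$ by a path of length less than $H$. Ignoring directions, every hub of $V(\ell)$ is joined to $\bar\ell$ by a walk of length less than $3H$. A common hub would give a walk of length less than $4H$ between $\ell$ and $\bar\ell$. This is impossible over a tree neighbourhood.

(iii) Let the path from $\ell$ to $\bar\ell'$ be $u_0,\dots,u_d$, where $d<H$. Choose the scale $s$ with $3s-2\le d+1<6s-2$. By (R3), one of $u_{s-1},\dots,u_{2s-2}$ is $s$-marked. It gives a hub $x\in\mathcal H^+(\ell)\cap\mathcal H^-(\bar\ell')$. Then $U(\ell)$ meets $Y(x)$, and $Y(x)\subseteq V(\ell')$. ∎

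We complete the proof of Theorem 3 with the random selection commonly used for systems of set pairs, which go back to Bollobás [Bol65]. Put $B=K^{16}=L^{64}$. Choose each hub independently with probability $1/B$. Select a good literal $\ell$ if every hub of $U(\ell)$ is chosen and no hub of $V(\ell)$ is chosen.

By Lemma 8(i) and (ii), each good literal is selected with probability at least $B^{-t_*}/4$. By Lemma 8(iii) and Lemma 1, some solution makes all selected literals true.

Repeat this independently $\lceil48LB^{t_*}\rceil$ times. A good literal is missed every time with probability at most $\varepsilon^{12}$. So for some outcome at most $\varepsilon^{11}n+2\varepsilon^{12}n\le\varepsilon^{10}n$ literals are false in all the resulting solutions. Apply Lemma 5 to those of their variables that lie outside the backbone. This gives
$$\kappa(\Phi)\le\lceil48L\cdot L^{64t_*}\rceil+3\le e^{50\sqrt{L\ln L}}.\qquad∎$$
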